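# When Weak Realizability Suffices for Calibration in Regression with Rejection

Claude

*Autonomous unpublished manuscript*

## Abstract

In regression with rejection, a regressor makes predictions and a rejector decides which inputs to pass to a human. Li, Liu, Sun and Wang (2024) proposed fitting the regressor on all the data and then thresholding an estimate of its conditional risk. They introduced a *weak realizability* condition, and they bounded the excess risk by a prediction error plus a calibration error, leaving the latter unanalyzed. This paper determines how small their bound can be made under weak realizability. For affine regressors on $[0,1]^d$, a bounded feature density and a worst-case rejector class of VC dimension $V$, the answer with $n$ samples is
$$\min\Big\{(V/n)^{1/3},\ \sqrt{V^{d/(d-1)}/n}\Big\}$$
up to logarithmic factors, whereas the optimal excess risk is of order $\sqrt{V/n}$. With one feature, the bound is therefore polynomially loose for every calibrator. With two or more features, calibration is possible at a nearly parametric rate in $n$, without any smoothness of the conditional variance. The main tool is a sharp entropy bound for function classes whose level sets remain a VC class after an affine function is added.

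## 1 Introduction

A prediction system that can defer to a human must learn what to predict and when to predict. For regression with a fixed deferral cost, Li et al. (2024) showed that these tasks can be separated. Their *no-rejection learning* first fits a regressor by least squares on all the training samples. A *calibrator* then estimates the conditional risk of that regressor, and an input is deferred when the estimate exceeds the cost. Their main theorem bounds the excess risk by the squared $L_2$ error of the regressor plus the $L_1$ error of the calibrator.

The strength of this guarantee depends on how small the calibration error can be, and their structural assumption seems to say little about it. Weak realizability asks that the regressor class contain the conditional mean, and that the rejector class contain the best rejector for each regressor. Rejectors are binary, so no real-valued model for the conditional variance is supplied. However, the condition concerns *every* regressor in the class. Each biased regressor compares the variance with a different threshold function, and all these comparisons must fit in one rejector class. In this paper, we determine what this implies for calibration.

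### 1.1 Our Contribution

Let the regressors be affine functions of $d$ features, and let the rejector class have VC dimension at most $V$. Define
$$\rho=\rho_d(n,V):=\min\Big\{(V/n)^{1/3},\ \sqrt{V^{d/(d-1)}/n}\Big\}.\tag{1}$$
Here and below, a term with $d-1$ in the denominator of its exponent is read as $+\infty$ when $d=1$.

We first construct a rejector class for which no learner can bring the sum of the prediction and calibration errors below order $\rho$ (Theorem 1). We then determine, up to logarithmic factors, the entropy of the variance functions that weak realizability permits (Theorem 2). Lastly, we give a no-rejection learner that attains $\rho$ up to logarithmic factors for every rejector class, and that also attains the optimal excess risk $\sqrt{V/n}$ (Theorem 3). Ignoring logarithms, the sample sizes needed for accuracy $\varepsilon$ are as follows.

| | $d=1$ | $d=2$ | general $d\ge2$ |
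|---|---|---|---|
| Excess risk | $V/\varepsilon^2$ | $V/\varepsilon^2$ | $V/\varepsilon^2$ |
| Prediction plus calibration error | $V/\varepsilon^3$ | $\min\{V/\varepsilon^3,\ V^2/\varepsilon^2\}$ | $\min\{V/\varepsilon^3,\ V^{d/(d-1)}/\varepsilon^2\}$ |

The first row follows from standard arguments. The second row is the contribution of this paper.

### 1.2 Related Literature

**Regression with Rejection.** Zaoui et al. (2020) identify the optimal rule and obtain rates for a nearest-neighbor plug-in method under smoothness assumptions. Cheng et al. (2023) study surrogate losses for the fixed-cost problem. Vasilyev et al. (2026) take up the calibration step of Li et al. (2024) and give upper bounds in terms of the Rademacher complexity of a prescribed class of real-valued functions. We assume no such class. We derive one from weak realizability and prove matching lower bounds. The qualitative fact that thresholding can be easier than estimation is classical (Devroye et al., 1996, Section 6.7).

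**VC-Major Classes.** A class is weak VC-major if its level sets at each constant height form a class of VC dimension at most $V$ (Baraud, 2016; see also Giné and Koltchinskii, 2006; Adams and Nobel, 2012). Treating the levels one at a time gives entropy about $V/\eta$ at accuracy $\eta$, which corresponds to the rate $(V/n)^{1/3}$. Monotone functions of one coordinate show that the dependence on $\eta$ cannot be improved in any dimension. We show that replacing constant heights by affine ones changes the rate from $n^{-1/3}$ to nearly $n^{-1/2}$ as soon as $d\ge2$.

**Packing from Slices.** Coregliano and Malliaris (2025), Chernikov and Towsner (2025) and Holzman et al. (2026) prove packing and uniform estimation results on product spaces from VC-type conditions on axis-parallel slices. Our problem has no such slices to begin with. We construct them at each scale from random hyperplanes, and we must work with labels that are known only approximately. The proof borrows three ideas: bounding a packing by predicting a random member of it (Haussler, 1995), the energy estimate for random projections (Kaufman, 1968), and conditioning on random coordinates through the chain rule (as in Raghavendra and Tan, 2012). The exponent $d/(d-1)$ is that of Loomis and Whitney (1949). Our estimator adapts the pairwise sign tests used for $L_1$ estimation by Devroye and Lugosi (2001) and Baraud and Maillard (2025).

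## 2 Problem Setup

Samples $(X_i,Y_i)$ are i.i.d. from a distribution $\mathcal P$ on $[0,1]^d\times[-1,1]$, and $X$ has a density bounded by $K\ge1$. The deferral cost is $c\in(0,1)$. Constants $C,C_0$, and those hidden in $\lesssim$, depend only on $(d,K,c)$. We write $\lambda$ for Lebesgue measure and assume $n\ge2$ and $1\le V\le n$.

Fix a version of the conditional law of $Y$, with mean $\bar f(x)$ and variance $v(x)$. A regressor $f$ has conditional risk
$$R(f,x)=v(x)+(f(x)-\bar f(x))^2.$$
A rejector $r$ accepts $x$ if $r(x)=1$ and defers it if $r(x)=0$. The loss of the pair is
$$L(f,r)=\mathbb E_X\big[r(X)R(f,X)+(1-r(X))c\big].$$
The best rejector for $f$ is $r_f=\mathbf 1\{R(f,\cdot)\le c\}$, and the least possible loss is $L^*=\mathbb E_X[v\wedge c]$. Write $\mathrm{Exc}(f,r)=L(f,r)-L^*$.

**Definition 1** (Li et al., 2024). A regressor class $\mathcal F$ and a rejector class $\mathcal G$ are *weakly realizable* for $\mathcal P$ if $\bar f\in\mathcal F$ and $r_f\in\mathcal G$ for every $f\in\mathcal F$.

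We take $\mathcal F$ to be the affine functions, and let $\mathfrak P(\mathcal G)$ be the set of distributions as above for which Definition 1 holds. The requirement on $\mathcal G$ then reads
$$\mathbf 1\{v+\ell^2\le c\}\in\mathcal G\quad\text{for every affine }\ell.\tag{2}$$

A calibrator $\hat R$ induces the rejector $r_{\hat R}=\mathbf 1\{\hat R\le c\}$. With $R=R(f,\cdot)$, define
$$\mathrm{Pred}=\mathbb E_X(f-\bar f)^2,\qquad \mathrm{Cal}=\mathbb E_X|\hat R-R|,\qquad \mathrm{Cal}_c=\mathbb E_X\big[|\hat R-R|\,\mathbf 1\{\hat R\wedge R\le c\}\big].$$

**Proposition 1** (Li et al., 2024, Theorem 1). *For every $f$ and $\hat R$,*
$$\mathrm{Exc}(f,r_{\hat R})\le \mathrm{Pred}+\mathrm{Cal}_c\le \mathrm{Pred}+\mathrm{Cal}.$$

Li et al. state the outer inequality, and their argument also gives the middle term. Indeed,
$$L(f,r)-\mathbb E_X[R\wedge c]=\mathbb E_X\big[|R-c|\,\mathbf 1\{r\ne r_f\}\big].\tag{3}$$
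Where $r_{\hat R}\ne r_f$, the cost lies between $\hat R$ and $R$. Moreover, $\mathbb E_X[R\wedge c]-L^*\le\mathrm{Pred}$.

The term $\mathrm{Cal}_c$ ignores inputs that both $\hat R$ and $R$ defer. This is necessary at a single cost, since every $v>c$ satisfies (2) with $\mathcal G=\{0\}$. Lower bounds for $\mathrm{Cal}_c$ apply to $\mathrm{Cal}$ as well. Our upper bound also applies to $\mathrm{Cal}$ when weak realizability holds at every cost.

## 3 Limits of Calibration under Realizability

In this section, we first record the optimal excess risk. We then show that the bound in Proposition 1 cannot in general certify it.

### 3.1 The Optimal Excess Risk

Given a regressor $\hat f$ and $n$ fresh samples, put $Z_i=(Y_i-\hat f(X_i))^2$ and
$$\hat r\in\arg\min_{r\in\mathcal G}\sum_{i=1}^n r(X_i)(Z_i-c).\tag{4}$$
To ensure measurability, one may minimize over a countable $L_1(\lambda)$-dense subclass of $\mathcal G$.

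**Proposition 2.**

*(a) If $\mathrm{VC}(\mathcal G)\le V$, condition (2) holds and $|\hat f|\le1$, then $\mathbb E\,\mathrm{Exc}(\hat f,\hat r)\le\mathrm{Pred}+C\sqrt{V/n}$.*

*(b) If $V\ge C_0$, there is a class $\mathcal G$ with $\mathrm{VC}(\mathcal G)\le V$ such that every learner using $n$ samples has $\sup_{\mathcal P\in\mathfrak P(\mathcal G)}\mathbb E\,\mathrm{Exc}\gtrsim\sqrt{V/n}$.*

This is the usual rate for VC classes, and it serves as our benchmark.

### 3.2 A Lower Bound for Every Calibrator

**Theorem 1.** *Suppose $V\ge C_0$ if $d\ge2$, and $V\ge C_0\log n$ if $d=1$. There is a class $\mathcal G$ with $\mathrm{VC}(\mathcal G)\le V$ such that every learner $(\hat f,\hat R)$ using $n$ samples satisfies*
$$\sup_{\mathcal P\in\mathfrak P(\mathcal G)}\mathbb E\big[\mathrm{Pred}+\mathrm{Cal}_c\big]\gtrsim\rho_d(n,V).$$
*The hard distributions have uniform features and $\bar f=0$, and they are weakly realizable at every cost simultaneously.*

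The construction divides the cube into $m^d$ cells. Each cell receives a known base variance, chosen at random, and an unknown bit that raises the variance by $h$. A rejector depends on that bit only if its threshold $c-\ell^2$ passes between the two possible values somewhere in the cell. Because the base values are scattered, this happens in only about $m^{d-1}+hm^d$ cells. A rejector class of that VC dimension can thus hide $m^d$ bits, all of which matter to the calibrator. The bits cannot be learned when $h\asymp\sqrt{m^d/n}$, and the constraints $hm^d\lesssim V$ and $m^{d-1}\lesssim V$ give the two terms of (1).

## 4 The Structure Implied by Weak Realizability

We now show that no rejector class can hide substantially more than this construction does.

### 4.1 Tilted VC Dimension

**Definition 2.** A class $\mathcal S$ of measurable functions $[0,1]^d\to[0,1]$ has *tilted VC dimension* at most $V$ if, for each fixed affine $\ell$, the sets $\{s\ge\ell\}$ with $s\in\mathcal S$ form a class of VC dimension at most $V$.

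Allowing only constant $\ell$ gives the weak VC-major classes. Allowing every function $\ell$ gives the VC-subgraph classes. Definition 2 lies between the two.

Let $\mathcal S(\mathcal G)$ consist of the measurable $s:[0,1]^d\to[0,\sqrt c]$ such that, for every affine $\ell$,
$$\{s\ge\ell\}=\{\ell\le0\}\cup\{r=1\}\quad\text{for some }r\in\mathcal G.$$

**Proposition 3.** *If $\mathrm{VC}(\mathcal G)\le V$, then $\mathcal S(\mathcal G)$ has tilted VC dimension at most $V$. Under (2), it contains $s^*=\sqrt{(c-v)_+}$, and $v\wedge c=c-(s^*)^2$.*

### 4.2 Entropy Bounds

Call a set of functions an *$(\eta,\varepsilon)$-packing* if $\lambda(|s-s'|>\eta)>\varepsilon$ for all distinct members $s,s'$. Let $M(\mathcal S,\eta,\varepsilon)$ be the supremum of the sizes of such packings in $\mathcal S$.

**Theorem 2.** *Let $\eta,\varepsilon\in(0,1]$ and $\Lambda=\log(eV/(\eta\varepsilon))$. The constants below depend only on $d$.*

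*(a) Every class of tilted VC dimension at most $V$ satisfies*
$$\log M(\mathcal S,\eta,\varepsilon)\lesssim V\min\Big\{\frac{\Lambda}{\eta},\ \Big(\frac V\varepsilon\Big)^{1/(d-1)}\Lambda^7\Big\}.$$

*(b) If $\eta,\varepsilon\le1/24$ and $V\ge C_0\log(1/(\eta\varepsilon))$, some such class satisfies*
$$\log M(\mathcal S,\eta,\varepsilon)\gtrsim V\min\Big\{\frac1\eta,\ \Big(\frac V\varepsilon\Big)^{1/(d-1)}\Big\}.$$

The first bound in (a) is the familiar one for VC-major classes. The second is new, and it depends on the accuracy $\eta$ only through logarithms. Part (b) shows that the entropy can still be polynomial in $1/\varepsilon$ when $V$ is logarithmic, which is impossible at VC-subgraph dimension $V$.

The reason for the second bound is as follows. Suppose we know an approximation $s_0$ of $s$ with accuracy $h$ and want accuracy $h/2$. On a slab $\{|s_0-\ell|\le h\}$, a constant number of sets $\{s\ge\ell+\text{const}\}$ supply the missing information, at a cost of about $V$ bits. Describing all the parallel slabs costs $V/h$ bits.

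Now choose $d$ random slopes. Their slabs form a grid over which the measure is spread almost evenly, however irregular $s_0$ is. We show that describing only $N$ slabs per direction leaves about $V/N^{d-1}$ bits of uncertainty in a typical grid cell. Taking $N\approx(V/\varepsilon)^{1/(d-1)}$ then halves the error outside a set of measure $\varepsilon$, at a cost of about $NV$ bits at every scale.

## 5 Learning the Calibrator

### 5.1 A Regressor-Agnostic Algorithm

Let $\mathrm{clip}_{[a,b]}$ denote projection onto $[a,b]$, and put
$$\psi(t)=\mathrm{sign}(t)\,\mathrm{clip}_{[0,1]}\big(|t|/\rho-2\big).$$

**Algorithm 1** (Calibration from a rejector class).

*Input:* a regressor $\hat f$ with $|\hat f|\le1$, a class $\mathcal G$ with $\mathrm{VC}(\mathcal G)\le V$, and $n$ samples independent of $\hat f$.

1. Fix a maximal $(\rho,\rho)$-packing $\mathcal N$ of $\mathcal S(\mathcal G)$, and let $\mathcal W=\{c-s^2:s\in\mathcal N\}$.
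2. With $Z_i=(Y_i-\hat f(X_i))^2$, compute for $w,w'\in\mathcal W$
$$T_n(w,w')=\frac1n\sum_{i=1}^n\psi\big(w(X_i)-w'(X_i)\big)\Big(\frac{w(X_i)+w'(X_i)}2-Z_i\Big).$$
3. Choose $\hat w\in\arg\min_{w\in\mathcal W}\max_{w'\in\mathcal W}T_n(w,w')$, and choose $\hat r$ by (4).

*Output:* $\hat R=\hat w$ on $\{\hat r=1\}$, and $\hat R=c+\rho$ on $\{\hat r=0\}$.

**Theorem 3.** *Let $c\in(0,1]$ and suppose (2) holds. Conditionally on $\hat f$, Algorithm 1 satisfies*
$$\mathbb E\,\mathbb E_X|\hat w-v\wedge c|+\mathbb E\,\mathrm{Cal}_c\lesssim\mathrm{Pred}+\rho\log^5n,$$
$$\mathbb E\,\mathrm{Exc}(\hat f,r_{\hat R})\le\mathrm{Pred}+C\sqrt{V/n}.$$

The algorithm needs neither the feature distribution nor $K$. The theorem also does not require $\bar f$ to be affine. It applies to every weakly realizable pair $(\mathcal F,\mathcal G)$ in which $\mathcal F$ is closed under adding affine functions, because (2) then holds. Examples include polynomial spaces and networks with a linear skip connection.

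### 5.2 Optimal Rates for No-Rejection Learning

For a criterion $\Psi$, define
$$\mathfrak M(\Psi)=\sup_{\mathrm{VC}(\mathcal G)\le V}\ \inf_{(\hat f,\hat R)}\ \sup_{\mathcal P\in\mathfrak P(\mathcal G)}\mathbb E\,\Psi,$$
where the infimum is over learners that know $\mathcal G$ and use $2n$ samples.

**Corollary 1.** *Suppose $V\ge C_0$ if $d\ge2$, and $V\ge C_0\log n$ if $d=1$. Then*
$$\rho\lesssim\mathfrak M(\mathrm{Pred}+\mathrm{Cal}_c)\lesssim\rho\log^5n,\qquad \mathfrak M(\mathrm{Exc})\asymp\sqrt{V/n}.$$
*One no-rejection learner attains both upper bounds. If weak realizability is required at every cost, the first pair of bounds also holds with $\mathrm{Cal}$ in place of $\mathrm{Cal}_c$.*

Up to logarithms, the best guarantee available from Proposition 1 therefore exceeds the optimal excess risk by exactly the factor
$$\min\big\{(n/V)^{1/6},\ V^{1/(2d-2)}\big\}.$$
This factor decreases as features are added. More features give more regressors, and each regressor places another constraint on the variance.

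## 6 Conclusion

We have determined, up to logarithmic factors, the calibration error attainable under weak realizability, and hence how far the bound of Li et al. (2024) can be improved. Its dependence on $n$ is polynomially loose with one feature and nearly optimal with two or more, where the remaining loss is a power of $V$. The rates are worst-case over rejector classes at fixed $d$, so a particular class may allow faster calibration. Algorithm 1 is not computationally efficient. Efficient versions for specific classes, and the exact logarithmic factors, remain open.

## Appendix A. Auxiliary Lemmas

**Lemma 1** (Standard facts).

*(a) (Sauer) A class of VC dimension at most $V$ has at most $(m+1)^V$ traces on $m$ points.*

*(b) A family of $k$ affine functions on $\mathbb R^D$ has at most $(2k+1)^D$ sign patterns in $\{-,0,+\}^k$.*

*(c) (Chernoff) If $S$ is a sum of independent Bernoulli variables with mean $\mu$, then $\mathbb P(S\le\mu/2)\le e^{-\mu/8}$, $\mathbb P(S\ge2\mu)\le e^{-\mu/3}$ and $\mathbb P(S\ge2\mu+t)\le e^{-t}$.*

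*(d) (Varshamov–Gilbert) The cube $\{0,1\}^k$ contains at least $e^{k/8}$ points at pairwise Hamming distance greater than $k/4$.*

*(e) (van der Vaart, 1998, Lemma 19.33) Let $\mathcal T$ be a finite class with $|\tau|\le B$ and $P\tau^2\le a^2$ for all $\tau\in\mathcal T$. With $H=\log(1+|\mathcal T|)$ and $P_n$ the empirical measure,*
$$\mathbb E\max_{\tau\in\mathcal T}|(P_n-P)\tau|\lesssim a\sqrt{H/n}+BH/n.$$

All our lower bounds use one form of family. Given a function $a$, a number $h>0$ and a finite collection $\mathcal Q$ of disjoint sets, put
$$v_\omega=a+h\sum_{Q\in\mathcal Q}\omega_Q\mathbf 1_Q,\qquad\omega\in\{0,1\}^{\mathcal Q},\tag{5}$$
with all values in $(0,1)$. Under $\mathcal P_\omega$, the feature $X$ is uniform, $Y$ equals each of $\pm1$ with conditional probability $v_\omega(X)/2$, and $Y=0$ otherwise. Thus $\bar f=0$ and $v=v_\omega$. Every $\mathcal P_\omega$ is weakly realizable at every cost for
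$$\mathcal G=\big\{\mathbf 1\{v_\omega+\ell^2\le c'\}:\ \omega\in\{0,1\}^{\mathcal Q},\ \ell\text{ affine},\ c'\in\mathbb R\big\}.\tag{6}$$

**Lemma 2** (Assouad's bound). *Suppose $\mathcal Q$ partitions the cube into $k$ sets of equal volume, and $nh^2\le k\inf_{\omega,x}v_\omega(x)(1-v_\omega(x))$. Then every estimator satisfies $\max_\omega\mathbb E_\omega\|\hat v-v_\omega\|_{L_1(\lambda)}\ge h/8$.*

*Proof.* Let $\omega,\omega'$ differ only at $Q$. The inequality $\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(q))\le(p-q)^2/(q(1-q))$ gives $\mathrm{KL}(\mathcal P_\omega^n\|\mathcal P_{\omega'}^n)\le1$. By Pinsker's inequality, the total variation distance is at most $1/\sqrt2$. The two $L_1$ errors on $Q$ always sum to at least $h/k$, so their expectations sum to at least $(1-1/\sqrt2)h/k\ge h/(4k)$. Average over $\omega$ and sum over $Q$. ∎

**Lemma 3.** *Call $Q\in\mathcal Q$ active for $p=c'-\ell^2$ if $a(x)\le p(x)<a(x)+h$ for some $x\in Q$. If every such $p$ has at most $A$ active sets, then the class (6) has VC dimension at most $2A+C$.*

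*Proof.* Fix points $x_1,\dots,x_k$. The numbers $p(x_i)-a(x_i)$ and $p(x_i)-a(x_i)-h$ are affine in the $D=\binom{d+2}2$ coefficients of $p$. They therefore have at most $(4k+1)^D$ sign patterns. Given the pattern, the trace of $\{v_\omega\le p\}$ depends only on the bits of those $Q$ that contain a point with $a(x_i)\le p(x_i)<a(x_i)+h$. These sets are determined by the pattern and are active. Shattering thus requires $2^k\le(4k+1)^D2^A$, which gives $k\le2A+C$. ∎

**Lemma 4** (Scattered base values). *Partition $[0,1]^d$ into $m^d$ cubes of side $1/m$. Let $0<h\le c/4$ and $0<\pi\le1$. There are a function $a$ with values in $[c/4,c/2]$ and a collection $\mathcal Q$ of at least $\lfloor\pi m^d\rfloor$ cubes such that the class (6) satisfies*
$$\mathrm{VC}(\mathcal G)\lesssim\pi m^{d-1}+\pi hm^d+\log(m+2).$$

*Proof.* Independently for each cube $Q$, let $a$ equal a uniform value $a_Q\in[c/4,c/2]$ on $Q$. Independently again, include $Q$ in $\mathcal Q$ with probability $\pi$. A binomial variable is at least the floor of its mean with probability at least $1/2$, so the size requirement holds with that probability.

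For $p=c'-\ell^2$, let $I_Q(p)$ be the union of the intervals $[j/m,(j+1)/m]$, $0\le j<m$, that meet $p(\bar Q)$, where $\bar Q$ is the closure of $Q$. This is an interval, possibly empty, of length at most $|p(\bar Q)\cap[0,1]|+2/m$. If $Q$ is active, then $[a_Q,a_Q+h]$ meets $I_Q(p)$.

For all but at most one $t$, the set $\{p=t\}$ lies in two hyperplanes. A hyperplane meets $O(m^{d-1})$ closed cubes. Hence
$$\sum_Q|p(\bar Q)\cap[0,1]|=\int_0^1\#\{Q:\bar Q\cap\{p=t\}\ne\emptyset\}\,dt\lesssim m^{d-1}.$$
For fixed $p$, the number of $Q\in\mathcal Q$ such that $[a_Q,a_Q+h]$ meets $I_Q(p)$ is therefore a sum of independent Bernoulli variables with mean at most
$$\frac{4\pi}c\sum_Q\big(|I_Q(p)|+h\big)\lesssim\pi m^{d-1}+\pi hm^d.$$

Next we count the possible families $(I_Q(p))_Q$. The minimum of $p$ on $\bar Q$ is attained at a vertex. The maximum is $c'$ if $\ell$ vanishes somewhere on $\bar Q$, and is otherwise attained at a vertex. So the family is determined by the signs of $\ell(z)$, $c'-j/m$ and $p(z)-j/m$, over all grid vertices $z$ and all $0\le j\le m$. These quantities are affine in the vector formed by $c'$ and the coefficients of $\ell$ and $p$. By Lemma 1(b), there are at most $(m+2)^C$ families.

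Apply the last bound of Lemma 1(c) with $t=\log(4(m+2)^C)$ and take a union bound. With probability at least $3/4$, every $p$ has $O(\pi m^{d-1}+\pi hm^d+\log(m+2))$ active cubes. Some outcome satisfies both this and the size requirement. Lemma 3 completes the proof. ∎

## Appendix B. Proofs of Section 3

### B.1 Proof of Proposition 2

(a) Since $|Z_i-c|\le4$, symmetrization, contraction and the chaining bound for VC classes (Devroye and Lugosi, 2001, Chapters 3–4) give
$$\mathbb E\sup_{r\in\mathcal G}\big|(P_n-P)[r(X)(Z-c)]\big|\lesssim\sqrt{V/n}.$$
Condition (2) with $\ell=0$ gives $r_{\bar f}\in\mathcal G$. Therefore
$$\mathbb EL(\hat f,\hat r)\le L(\hat f,r_{\bar f})+C\sqrt{V/n}\le L^*+\mathrm{Pred}+C\sqrt{V/n}.$$

(b) Use (5) with a partition into $k=\lfloor V/4\rfloor$ sets of equal volume. Take $h=\tfrac12\min\{c,1-c\}\sqrt{k/n}$ and $a=c-h/2$. Lemma 3 with $A=k$ gives $\mathrm{VC}(\mathcal G)\le V$ for large $C_0$. Lemma 2 applies because $v_\omega(1-v_\omega)\ge c(1-c)/2$.

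Given a learner $(\hat f,\hat r)$, set $\hat v=c+h/2-h\hat r$. By (3),
$$\mathrm{Exc}(\hat f,\hat r)\ge\mathrm{Exc}(\bar f,\hat r)=\tfrac h2\,\lambda(\hat r\ne r_{\bar f})=\tfrac12\|\hat v-v_\omega\|_{L_1(\lambda)}.$$
For some $\omega$, the expectation is at least $h/16\gtrsim\sqrt{V/n}$. ∎

### B.2 Proof of Theorem 1

For a small constant $\theta\in(0,1)$, set
$$m=\max\{1,\lfloor\theta(n\rho^2)^{1/d}\rfloor\},\qquad h=\frac c4\sqrt{m^d/n}.$$
Then $m^d\le n$, so $h\le c/4$. Also $h\ge(c/4)(\theta/2)^{d/2}\rho$. Apply Lemma 4 with $\pi=1$.

If $m=1$, the VC dimension is bounded by a constant. Otherwise,
$$hm^d\le m^{3d/2}/\sqrt n\le\theta n\rho^3\le\theta V.$$
For $d\ge2$ we also have $\log(m+2)\lesssim m^{d-1}\le\theta(n\rho^2)^{(d-1)/d}\le\theta V$. For $d=1$ we have $m^{d-1}+\log(m+2)\lesssim\log n$. Choosing $\theta$ small and then $C_0$ large gives $\mathrm{VC}(\mathcal G)\le V$.

All $v_\omega$ take values in $[c/4,3c/4]$. Thus $v_\omega(1-v_\omega)\ge c/16$, and Lemma 2 applies. For any $(\hat f,\hat R)$, write $R=v_\omega+\hat f^2$. Pointwise,
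$$|\hat R\wedge c-v_\omega|\le|\hat R\wedge c-R\wedge c|+|R\wedge c-v_\omega|\le|\hat R-R|\,\mathbf 1\{\hat R\wedge R\le c\}+\hat f^2.$$
Lemma 2 with $\hat v=\hat R\wedge c$ now gives $\max_\omega\mathbb E_\omega[\mathrm{Pred}+\mathrm{Cal}_c]\ge h/8\gtrsim\rho$. ∎

## Appendix C. Proofs of Section 4

### C.1 Proof of Proposition 3

Taking unions with the fixed set $\{\ell\le0\}$ does not increase VC dimension. Where $\ell\le0$, we have $s^*\ge\ell$. Where $\ell>0$, the inequality $s^*\ge\ell$ is equivalent to $v+\ell^2\le c$. Hence (2) gives $s^*\in\mathcal S(\mathcal G)$. The last identity is immediate. ∎

### C.2 Proof of Theorem 2(a)

We write $I$ for mutual information in nats. Every random variable appearing inside $I$ takes finitely many values. The first lemma shows that a few slabs of a grid determine most of its cells, even though slabs in different directions carry different approximations.

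**Lemma 5** (Grid lemma). *Let $\Omega$ and $\mathcal I$ be finite sets, and let $\kappa=(\kappa_1,\dots,\kappa_d):\Omega\to\mathcal I^d$. Let $g,q_1,\dots,q_d$ be functions on $\Omega$ determined by a random variable $\sigma$, with $0\le g-q_j\le\gamma$. Suppose that, for every $j$ and $k\in\mathcal I$, the restriction $q_{j,k}$ of $q_j$ to the slab $\{\kappa_j=k\}$ has at most $e^b$ possible values.*

*Then, for each integer $N\ge1$, there is a random function $\hat g$ with $I(\sigma;\hat g)\le dNb$ and*
$$\frac1{|\mathcal I|^d}\sum_{\mathbf k\in\mathcal I^d}\mathbb P\big(|\hat g-g|>d\gamma\text{ somewhere on }\kappa^{-1}(\mathbf k)\big)\le\frac b{N^{d-1}}.$$

*Proof.* For $j=1,\dots,d$, we construct an index $\xi_j$, a record $D_j$ and a random function $\Phi_j$ with three properties:

- (i) $\xi_1,\dots,\xi_j$ are i.i.d. uniform on $\mathcal I$ and jointly independent of $(\sigma,D_j)$, and $I(\sigma;D_j)\le(j-1)Nb$.
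- (ii) Almost surely, $|\Phi_j-g|\le j\gamma$ on $A_j=\{\kappa_1=\xi_1,\dots,\kappa_j=\xi_j\}$.
- (iii) $I(\sigma;\Phi_j\mid D_j,\xi_{\le j})\le b/N^{j-1}$.

For $j=1$, draw $\xi_1$ independently of $\sigma$ and let $D_1$ be empty. Let $\Phi_1$ equal $q_1$ on $A_1$ and zero elsewhere. Given $\xi_1$, it has at most $e^b$ values, so (i)–(iii) hold.

For $j\ge2$, write $B=(D_{j-1},\xi_{<j})$. Draw $k_1,\dots,k_N$ uniformly from $\mathcal I$, independently of each other and of everything so far. Put $W_i=(k_i,q_{j,k_i})$. By the chain rule and data processing,
$$\sum_{i=1}^NI(W_i;\Phi_{j-1}\mid B,W_{<i})\le I(\sigma,k_{\le N};\Phi_{j-1}\mid B)=I(\sigma;\Phi_{j-1}\mid B)\le\frac b{N^{j-2}}.$$
Fix a deterministic $i$ whose term is at most $b/N^{j-1}$. Set $D_j=(D_{j-1},W_{<i})$ and $\xi_j=k_i$. Draw $\Phi_j$ from the conditional law of $\Phi_{j-1}$ given $(B,W_{\le i})$, using fresh randomness.

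To check (i), note that $(\sigma,D_j)$ is a function of $(\sigma,D_{j-1},k_{<i})$, which is independent of $(\xi_{<j},k_i)$. The new indices carry no information about $\sigma$, and each new restriction adds at most $b$ nats.

To check (ii), note that $(B,W_i)$ determines both $A_j$ and the values of $q_j$ on $A_j$. On this set, almost surely,
$$-(j-1)\gamma\le\Phi_{j-1}-q_j\le j\gamma.$$
The triples $(\Phi_j,B,W_{\le i})$ and $(\Phi_{j-1},B,W_{\le i})$ have the same law, so these inequalities also hold for $\Phi_j$. Combining them with $0\le g-q_j\le\gamma$ gives (ii).

To check (iii), use that $\Phi_j$ is conditionally independent of $\sigma$ given $(B,W_{\le i})$, and that $k_i$ is a function of $W_i$:
$$\begin{aligned}I(\sigma;\Phi_j\mid B,W_{<i},k_i)&\le I(W_i;\Phi_j\mid B,W_{<i},k_i)\\&\le I(W_i;\Phi_j\mid B,W_{<i})\\&=I(W_i;\Phi_{j-1}\mid B,W_{<i})\le b/N^{j-1}.\end{aligned}$$
This completes the induction.

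Write $\xi=(\xi_1,\dots,\xi_d)$. For each $\mathbf k\in\mathcal I^d$, use $D_d$ and fresh randomness to draw $\Phi^{\mathbf k}$ from the law of $\Phi_d$ given $(D_d,\xi=\mathbf k)$. Let $\hat g=\Phi^{\mathbf k}$ on $\kappa^{-1}(\mathbf k)$. Then $I(\sigma;\hat g)\le I(\sigma;D_d)\le dNb$.

The KL divergence of the law of $(\sigma,D_d,\xi,\Phi_d)$ from that of $(\sigma,D_d,\xi,\Phi^\xi)$ equals $I(\sigma;\Phi_d\mid D_d,\xi)$, which is at most $\beta:=b/N^{d-1}$. The event in (ii) has probability one under the first law. By data processing, it has probability at least $e^{-\beta}\ge1-\beta$ under the second. Since $\xi$ is uniform and independent of $(\sigma,\hat g)$, the claim follows. ∎

The next lemma builds such grids around an arbitrary approximation $s_0$.

**Lemma 6** (Halving the error). *Let $d\ge2$, let $h=2^{-i}$ for an integer $i\ge0$, and let $\alpha\in(0,1)$. Let $\nu$ be uniform on a set $\Omega\subset[0,1]^d$ of $m$ points, and suppose*
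$$\nu\{x':\|x'-x\|_\infty\le z\}\le2(4z)^d\quad\text{for all }x\in\Omega,\ z\ge h.\tag{7}$$
*Let $s$ be a random member of a finite class of tilted VC dimension at most $V$, and fix $s_0:\Omega\to[0,1]$. There is a random $s_1:\Omega\to[0,1]$ such that*
$$\mathbb E\,\nu(|s-s_1|>h/2)\le\mathbb E\,\nu(|s-s_0|>h)+\alpha,\qquad I(s;s_1)\lesssim tb\Big(\frac{t\,\Gamma b}\alpha\Big)^{1/(d-1)},$$
*where $t=\lceil\log_2(2/\alpha)\rceil$, $\Gamma=C\log(2/h)$ and $b=(6d+1)V\log(m+1)$.*

*Proof.* **Choosing the grids.** Draw $u_1,\dots,u_d$ independently and uniformly from $[-1,1]^d$, and set
$$\kappa_j(x)=\big\lfloor(s_0(x)-u_j\cdot x)/h\big\rfloor.$$
These values lie in $\mathcal I=\mathbb Z\cap[-d/h,(d+1)/h]$, and $|\mathcal I|\lesssim1/h$.

For $x\ne x'$, the event $\kappa_j(x)=\kappa_j(x')$ confines $u_j\cdot(x-x')$ to a fixed interval of length $2h$. Its probability is therefore at most $h/\|x-x'\|_\infty$. Summing (7) over dyadic shells gives, for each $x\in\Omega$,
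$$\mathbb E_u\,\nu\big(\kappa^{-1}(\kappa(x))\big)\le\int\min\Big\{1,\frac h{\|x-x'\|_\infty}\Big\}^d\,d\nu(x')\lesssim h^d\log(2/h).$$
Call a cell $\kappa^{-1}(\mathbf k)$ *light* if its mass is at most $\Gamma|\mathcal I|^{-d}$. If the constant in $\Gamma$ is large enough, Markov's inequality shows that each $x$ lies in a light cell with probability at least $1/2$.

For $t$ independent grids, the expected mass of points lying in no light cell is at most $2^{-t}\le\alpha/2$. Fix $t$ grids for which this mass is at most $\alpha/2$.

**Describing a slab.** Consider one of these grids. Put $\gamma=h/(2d)$ and
$$g=\mathrm{clip}_{[-h,h]}(s-s_0),\qquad q_j(x)=\mathrm{clip}_{[-h,h]}\Big(u_j\cdot x+\gamma\Big\lfloor\frac{s(x)-u_j\cdot x}\gamma\Big\rfloor-s_0(x)\Big).$$
Then $0\le g-q_j\le\gamma$.

On the slab $\{\kappa_j=k\}$, we have $q_j=-h$ if $s-u_j\cdot x<(k-1)h$, and $q_j=h$ if $s-u_j\cdot x\ge(k+2)h$. Hence $q_{j,k}$ is determined by the traces on $\Omega$ of the $6d+1$ sets
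$$\{s\ge u_j\cdot x+l\gamma\},\qquad l\in\mathbb Z,\quad(k-1)h\le l\gamma\le(k+2)h.$$
By Definition 2 and Lemma 1(a), it has at most $e^b$ possible values.

**Combining the grids.** Apply Lemma 5 to each grid, with $\sigma=s$ and $N=\lceil(2t\Gamma b/\alpha)^{1/(d-1)}\rceil$. Take the resulting $\hat g_1,\dots,\hat g_t$ to be conditionally independent given $s$. Then $I(s;\hat g_1,\dots,\hat g_t)\le tdNb$. For each grid, the expected mass of light cells containing an error larger than $d\gamma=h/2$ is at most $\Gamma b/N^{d-1}\le\alpha/(2t)$.

Let $\hat g(x)$ be the estimate from the first grid in which $x$ lies in a light cell, and zero if there is none. Then $\mathbb E\,\nu(|\hat g-g|>h/2)\le\alpha$. Set $s_1=\mathrm{clip}_{[0,1]}(s_0+\hat g)$. Since $s=s_0+g$ wherever $|s-s_0|\le h$, both claims follow. ∎

*Proof of Theorem 2(a).* Take any finite $(\eta,\varepsilon)$-packing of size $M\ge2$, and write $y=\log M$. Let $J$ be the least integer with $2^{-J}\le\eta/2$.

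**Reduction to a finite domain.** Draw $m=\lceil32y/\varepsilon+12\cdot4^{Jd}\rceil$ uniform points, which are almost surely distinct. Let $\nu$ be their empirical measure. By Lemma 1(c) and union bounds, each of the following fails with probability at most $1/4$:

- Every pair in the packing satisfies $\nu(|s-s'|>\eta)>\varepsilon/2$.
- Every dyadic cube of side $2^{-J}$ has mass at most $2\cdot2^{-Jd}$.

Fix a sample $\Omega$ with both properties. A sup-norm ball of radius $z\ge2^{-J}$ meets at most $(4z2^J)^d$ of these cubes, so (7) holds for every $h\ge2^{-J}$. Moreover,
$$\log(m+1)\lesssim\Lambda+\log(1+y).\tag{8}$$

**The first bound.** Any two members of the packing differ on $\Omega$ in at least one of the sets $\{s\ge l\eta\}$, $1\le l\le1/\eta$. Lemma 1(a) gives
$$y\le(V/\eta)\log(m+1).\tag{9}$$

**The second bound.** Let $d\ge2$ and let $s$ be uniform on the packing. Set $s^{(0)}=0$ and $\alpha=\varepsilon/(16J)$. For $i=0,\dots,J-1$, apply Lemma 6 to the conditional law of $s$ given $s^{(0)},\dots,s^{(i)}$, with $s_0=s^{(i)}$ and $h=2^{-i}$. Call the result $s^{(i+1)}$. The error bounds add, so
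$$\mathbb E\,\nu(|s-s^{(J)}|>\eta/2)\le\varepsilon/16.$$
The information bounds add by the chain rule. Since $J,t,\Gamma\lesssim\Lambda$ and $1/(d-1)\le1$,
$$I(s;s^{(J)})\lesssim V(V/\varepsilon)^{1/(d-1)}\Lambda^5\log^2(m+1).$$

By Markov's inequality, $\nu(|s-s^{(J)}|>\eta/2)\le\varepsilon/4$ with probability at least $3/4$. For a given $s^{(J)}$, at most one member of the packing satisfies this inequality. Thus $s$ can be recovered from $s^{(J)}$ with probability at least $3/4$. Fano's inequality gives $I(s;s^{(J)})\ge\frac34y-\log2$, and hence
$$y\lesssim V(V/\varepsilon)^{1/(d-1)}\Lambda^5\log^2(m+1).\tag{10}$$

**Removing $m$.** By (8), (9) and $\log(1+y)\le\sqrt y$, we have $y\lesssim(V/\eta)\Lambda+(V/\eta)^2$. Therefore $\log(1+y)\lesssim\Lambda$, and (8) gives $\log(m+1)\lesssim\Lambda$. Substituting in (9) and (10) proves (a). ∎

### C.3 Proof of Theorem 2(b)

Apply Lemma 4 with $c=1/2$, $h=3\eta$, $\pi=9\varepsilon$ and
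$$m=\Big\lfloor\theta\min\big\{(V/\varepsilon)^{1/(d-1)},\ (V/(\varepsilon\eta))^{1/d}\big\}\Big\rfloor.$$
The resulting class has $\mathrm{VC}(\mathcal G)\lesssim\theta V+\Lambda$. Choose $\theta$ small and then $C_0$ large. This ensures $m\ge1$, $\pi m^d\ge1$ and $\mathrm{VC}(\mathcal G)\le V$.

By Proposition 3, the functions $s_\omega=\sqrt{c-v_\omega}$ form a class of tilted VC dimension at most $V$. If $\omega_Q\ne\omega'_Q$, then $|s_\omega-s_{\omega'}|\ge h/2>\eta$ on $Q$. Also $|\mathcal Q|\ge\pi m^d/2$.

Lemma 1(d) gives at least $e^{|\mathcal Q|/8}$ of these functions, any two of which differ by more than $\eta$ on a set of measure at least $\pi/8>\varepsilon$. Finally,
$$|\mathcal Q|\gtrsim\varepsilon m^d\gtrsim V\min\{(V/\varepsilon)^{1/(d-1)},\ 1/\eta\}.\qquad∎$$

## Appendix D. Proofs of Section 5

### D.1 Proof of Theorem 3

Since $\hat w\le c$, we have $r_{\hat R}=\hat r$. The excess risk bound is then Proposition 2(a), whose proof also covers $c=1$.

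For the other bound, write $R=R(\hat f,\cdot)$, $w^*=v\wedge c$, $T=\mathbb ET_n$ and
$$\Delta=\max_{w,w'\in\mathcal W}|T_n(w,w')-T(w,w')|.$$

**Step 1: the tests control the $L_1$ error.** By Proposition 3 and the maximality of $\mathcal N$, some $s^\circ\in\mathcal N$ satisfies $\lambda(|s^\circ-s^*|>\rho)\le\rho$. Put $w^\circ=c-(s^\circ)^2$. The set $E=\{|w^\circ-w^*|>2\rho\}$ has probability at most $K\rho$, so $\mathbb E_X|w^\circ-w^*|\lesssim\rho$. For $w\in\mathcal W$,
$$T(w,w^\circ)=\mathbb E_X\Big[\psi(w-w^\circ)\Big(\frac{w-w^\circ}2+(w^\circ-w^*)-(v-c)_+-(\hat f-\bar f)^2\Big)\Big].$$

We bound the four terms from below.

- Since $z\psi(z)\ge|z|-3\rho$, the first is at least $\frac12\mathbb E_X|w-w^\circ|-\frac32\rho$.
- The second is at least $-C\rho$.
- On $\{v>c\}\setminus E$ we have $w^\circ\ge c-2\rho\ge w-2\rho$, so $\psi(w-w^\circ)\le0$ there. The third is therefore at least $-K\rho$.
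- The fourth is at least $-\mathrm{Pred}$.

With $e_0=\mathrm{Pred}+C\rho$, this gives
$$T(w,w^\circ)\ge\tfrac12\mathbb E_X|w-w^\circ|-e_0.$$
Since $\psi$ is odd, $T(w^\circ,w)=-T(w,w^\circ)\le e_0$ for every $w\in\mathcal W$. The definition of $\hat w$ yields
$$T(\hat w,w^\circ)\le\max_{w'}T_n(w^\circ,w')+\Delta\le e_0+2\Delta.$$
Consequently,
$$\mathbb E_X|\hat w-w^*|\le4\,\mathrm{Pred}+C\rho+4\Delta.\tag{11}$$

**Step 2: bounding $\Delta$.** We have $\sqrt{V/n}\le\rho\le1$. The first bound of Theorem 2(a) gives
$$H:=\log(1+|\mathcal N|)\lesssim(V/\rho)\log n,\qquad\text{so}\qquad H/n\lesssim\rho\log n.$$
For $s,s'\in\mathcal N$, let $\tau_{s,s'}(X,Z)$ be the summand of $T_n(c-s^2,c-s'^2)$. It is bounded by $4$ in absolute value, and it is $(C/\rho)$-Lipschitz in $(s(X),s'(X))$.

If $\rho=(V/n)^{1/3}$, then $H/n\lesssim\rho^2\log n$. Lemma 1(e) directly gives $\mathbb E\Delta\lesssim\rho\log n$.

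Otherwise $d\ge2$ and $n\rho^2=V^{d/(d-1)}$. For $0\le k\le k_1:=\lceil\log_2n\rceil$, let $\mathcal N_k$ be a maximal $(2^{-k}\rho,4^{-k})$-packing of $\mathcal N$. The second bound of Theorem 2(a) gives
$$\log(1+|\mathcal N_k|)\lesssim n\rho^2\,4^k\log^7n.$$
Assign to each $s\in\mathcal N$ a member $s_k\in\mathcal N_k$ with $\lambda(|s-s_k|>2^{-k}\rho)\le4^{-k}$. Boundedness, the Lipschitz property and the density bound imply
$$\|\tau_{s,s'}-\tau_{s_k,s'_k}\|_{L_2(\mathcal P)}\lesssim2^{-k}.$$
The set $\mathcal N_0$ is a singleton, so $\tau_{s_0,s'_0}=0$. Hence
$$\tau_{s,s'}=\sum_{k=1}^{k_1}\big(\tau_{s_k,s'_k}-\tau_{s_{k-1},s'_{k-1}}\big)+\big(\tau_{s,s'}-\tau_{s_{k_1},s'_{k_1}}\big).$$

The $k$-th increments have $L_2$ norm $O(2^{-k})$, and the logarithm of their number is $O(\min\{H,\ n\rho^24^k\log^7n\})$. The remainders have $L_2$ norm $O(1/n)$, and the logarithm of their number is $O(H)$. Applying Lemma 1(e) to each family gives
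$$\mathbb E\Delta\lesssim\sum_{k=1}^{k_1}\Big(\rho\log^{7/2}n+\frac Hn\Big)+\frac1n\sqrt{\frac Hn}+\frac Hn\lesssim\rho\log^5n.$$
Together with (11), this proves the bound for $\hat w$.

**Step 3: the calibration error.** Checking the cases $\hat r=1$ and $\hat r=0$ separately gives the pointwise inequality
$$|\hat R-R|\,\mathbf 1\{\hat R\wedge R\le c\}\le|\hat w-R\wedge c|+|R-c|\,\mathbf 1\{\hat r\ne r_{\hat f}\}+\rho.$$
The first term on the right has mean at most $\mathbb E_X|\hat w-w^*|+\mathrm{Pred}$. By (3), the second has mean at most $\mathrm{Exc}(\hat f,\hat r)$. Steps 1–2, Proposition 2(a) and $\sqrt{V/n}\le\rho$ finish the proof. ∎

### D.2 Proof of Corollary 1

The lower bounds are Theorem 1 and Proposition 2(b) with $2n$ samples, since $\rho_d(2n,V)\asymp\rho_d(n,V)$.

For the upper bounds, fit affine least squares on the first $n$ samples and clip the result to $[-1,1]$. When $|Y|\le1$ and $\bar f$ lies in a linear space of dimension $D$, the clipped least squares estimator over that space satisfies $\mathbb E\,\mathrm{Pred}\lesssim D(1+\log n)/n$ (Györfi et al., 2002, Theorem 11.3). Here $D=d+1$, so this is $O(\sqrt{V/n})$. Apply Theorem 3 to the other $n$ samples.

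Now suppose weak realizability holds at every cost. Run Algorithm 1 with cost $1$ and use $\hat w$ as the calibrator. Since $v\le1$,
$$\mathrm{Cal}\le\mathbb E_X|\hat w-v\wedge1|+\mathrm{Pred},$$
and Theorem 3 gives the upper bound. The lower bound persists because $\mathrm{Cal}\ge\mathrm{Cal}_c$ and the distributions in Theorem 1 are weakly realizable at every cost. ∎
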